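# Certifying Reduced Models for Winds of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy method with certified reduced models is steered by the largest a posteriori error bound over a Gaussian sample. As the sample grows, this quantity tends to the supremum of the bound over all parameters. We ask whether a reduced basis can make this supremum small for a pollutant carried by a planar incompressible wind with $p$ random coefficients. For analytic winds tangent to the boundary, the solutions form a relatively compact set, so a fixed space approximates all of them. Yet if the wind is nondegenerate, $p\ge4$ and the source is generic, the supremum of the residual bound exceeds the same positive constant for every finite-dimensional space. The number four is optimal, and the cause is the reconnection of streamlines. We then show that all winds of strength at most $R$ can be certified to a fixed tolerance in dimension $O(\log^2R)$, for every $p$. For Fourier modes, we prove a lower bound which matches this up to a factor $(\log\log R)^2$.

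**Key words.** Reduced basis, certified error bound, advection-diffusion, Péclet number, cross-entropy method, rare event simulation.

## 1. Introduction

Estimating a rare event probability takes many evaluations of a score function. When each of them involves a partial differential equation, the solution is commonly replaced by a reduced basis (RB) approximation. An a posteriori error bound tells when this replacement can be trusted [2, 3, 4].

Héas [1] builds such bounds into the cross-entropy (CE) method. At each stage, the bound is maximized over the current sample. The maximum $\alpha$ sets the margins of the algorithm: the level is lowered by $2\alpha$, and the next quantile must gain more than $2\alpha$. The analysis lets the sample size tend to infinity. For Gaussian proposals, $\alpha$ then tends to the supremum of the bound over $\mathbb R^p$. In the application of [1], the parameters include the Gaussian coefficients of a divergence-free wind, so this supremum runs over winds of every strength.

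This leads to the question studied here: *can one reduced model be certified for all winds, and if not, how fast must its dimension grow with their strength?*

Existing theory gives little guidance. Fast convergence of RB approximations is known on compact parameter sets [5, 6], with constants which degrade as the Péclet number grows. For pure transport, linear approximation can be slow [5]. The stabilized greedy algorithms of [7] are rate-optimal relative to Kolmogorov widths, but this does not determine the dimension required. A logarithmic dependence on the parameter range is known for symmetric problems with one parameter [8]. The closest work is [9], which obtains uniform approximation over an unbounded set of piecewise constant diffusion coefficients. To our knowledge, neither an obstruction to certification nor a bound below a power of the strength is known for families of winds.

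We provide both. The obstruction has a simple origin. A least-squares reduced model is a rational function of the wind. It must give nearly equal values to two points on one streamline of a strong wind. Unless its degree is large, it keeps doing so after that streamline has split in two, whereas the true solution does not. We show that such a splitting always occurs with four nondegenerate modes. We also show that a dimension of order $\log^2R$ overcomes it up to strength $R$, and that the exponent $2$ cannot be lowered.

Section 2 introduces the model and its error bound, and Section 3 reviews known constructions. Section 4 presents ours. The main theorem is stated and proved in Section 5, with technical steps deferred to the appendices. Section 6 returns to pollution alerts, and Section 7 concludes.

## 2. Certified Reduction of the Pollutant Model

### 2.1. First Ingredient: Incompressible Winds

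Let $\Omega=(0,\pi)^2$. Throughout, the *modes* $\psi_1,\dots,\psi_p$ are linearly independent, real analytic near $\overline\Omega$, and zero on $\partial\Omega$. A parameter $x\in\mathbb R^p$ defines the stream function $\psi_x=\sum_i x_i\psi_i$ and the wind $b_x=(-\partial_2\psi_x,\partial_1\psi_x)$. Given $\kappa,a_0>0$ and a source $s\in L^2(\Omega)$, the concentration $f(x)$ solves
$$-\kappa\Delta f+b_x\cdot\nabla f+a_0f=s\ \text{ in }\Omega,\qquad \partial_nf=0\ \text{ on }\partial\Omega .$$
This is the equation of [1], restricted to winds which do not cross the boundary. The Péclet number is of order $|x|$.

Equip $H=H^1(\Omega)$ with the inner product $\langle u,v\rangle=\int(\kappa\nabla u\cdot\nabla v+a_0uv)$ and its norm $\|\cdot\|$. Define $S\in H$ and $B_x:H\to H$ by
$$\langle S,v\rangle=\int sv,\qquad \langle B_xu,v\rangle=\int(b_x\cdot\nabla u)\,v=\int v\;d\psi_x\wedge du .$$
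Then $f(x)=(1+B_x)^{-1}S$. Since $B_x$ is skew-adjoint,
$$\|(1+B_x)v\|^2=\|v\|^2+\|B_xv\|^2. \tag{2.1}$$

Constants $C,c>0$ may depend on the modes, on $\kappa,a_0,s$ and on the tolerance. They never depend on the wind strength or on the reduced space.

### 2.2. Second Ingredient: Residual Bounds

By (2.1), the stability factor equals one, and the usual a posteriori bound [4] is the norm of the residual. Its least value on a space $V\subset H$ of dimension $d$ is
$$\epsilon_V(x)=\min_{v\in V}\|S-(1+B_x)v\| .$$
The minimizer $f_V(x)$ is the least-squares RB approximation, and $\|f(x)-f_V(x)\|\le\epsilon_V(x)$. Any Galerkin or Petrov-Galerkin approximation in $V$ has a bound at least as large. For $R\le\infty$, define the *certified dimension*
$$d(R,\varepsilon)=\inf\{\dim V:\ \epsilon_V(x)\le\varepsilon\text{ whenever }|x|\le R\}.$$

We use two properties of $f_V$. First, $(1+B_x)f_V(x)$ is an orthogonal projection of $S$. Hence (2.1) gives, for all $\omega\in\mathbb R^p$ and $r>0$,
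$$\|f_V(r\omega)\|\le\|S\|,\qquad \|B_\omega f_V(r\omega)\|\le\|S\|/r. \tag{2.2}$$
Second, Cramer's rule for the normal equations gives
$$f_V(x)=N(x)/D(x), \tag{2.3}$$
where $N:\mathbb R^p\to V$ and $D>0$ are polynomials of degree at most $2d$.

**Remark 1.** The residual bound is optimal up to a factor $2$ among bounds which use only $S$, the action of $B_x$ on $V$, and skew-adjointness. This is a variant of the hypercircle argument [14]. Let $\rho\ne0$ be the least-squares residual, so that $\rho\perp(1+B_x)V$. Take $e\perp V+B_xV+\mathbb RS$ with $\|e\|=\|\rho\|$, and put $y_\pm=(\rho\pm e)/2$. Set $B_\pm=B_x$ on $V$ and $B_\pm y_\pm=y_\mp$. Then $\langle B_\pm v,v\rangle=0$ on $V+\mathbb Ry_\pm$, so $B_\pm$ extends to a skew-adjoint operator on $H$. The solutions $(1+B_\pm)^{-1}S=f_V(x)+y_\pm$ are at distance $\epsilon_V(x)$ from each other.

The score in [1] is $\phi(x)=\|f(x)\|_\infty$, which $\|\cdot\|$ does not control. We therefore prove our upper bounds for the stronger residual norm
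$$\|g\|_*=\sup_{0\ne\zeta\in H}\ \langle g,\zeta\rangle/\|\zeta\|_{W^{1,4/3}} .$$
We have $\|S\|_*<\infty$ and $\|g\|\le C\|g\|_*$. For smooth $u$, we have $\|u\|_*\le C\|u\|_{C^1}$ and $\|B_xu\|_*\le C\|b_x\cdot\nabla u\|_\infty$. Appendix D shows that, uniformly in $x$,
$$\|f(x)-v\|_\infty\le C\,\|S-(1+B_x)v\|_* . \tag{2.4}$$

### 2.3. Third Ingredient: First Integrals

The first integrals of a wind $\omega\neq0$ are the elements of $\ker B_\omega$. An analytic function has finitely many critical values on a compact set [15]. We call a level of $\psi_\omega$ *regular* if it is neither critical nor zero.

Over each interval of regular levels, $\psi_\omega$ is a proper submersion. Up to a null set, $\Omega$ is thus a finite disjoint union of open annuli. Each annulus $\mathcal A$ consists of one closed streamline for each level in the open interval $\psi_\omega(\mathcal A)$.

For $g\in C_c^\infty(\psi_\omega(\mathcal A))$, the field $\mathbf 1_{\mathcal A}\,g(\psi_\omega)\nabla\psi_\omega$ is smooth and curl-free. It is therefore the gradient of a smooth first integral. We denote by $\mathcal U(\omega)$ the span of these functions and of the constants.

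## 3. Known Recipes

**Covering the parameter set.** The convergence proof of [5, Theorem 3.1] covers the parameters by balls on which the solution map is holomorphic. Here the snapshot $f(x_0)$ has residual at most $C|x-x_0|$ at $x$. A covering thus gives $d(R,\varepsilon)=O(R^p)$.

**Adding limit solutions.** In [9], the parameter set is compactified and the reduced space is enriched with limit solutions, which are constant on some subdomains. Without such functions, the Galerkin approximation does not converge uniformly. This is a form of locking [10]. There are only finitely many limit constraints in that problem. In ours, each direction $\omega$ brings its own constraint $B_\omega v=0$.

## 4. Recipe for Certifying Strong Winds

We propose to satisfy these constraints up to an exponentially small error.

### 4.1. Approximate First Integrals

The first lemma treats a single wind. It is proved in Appendix A.

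**Lemma 1.** *Let $\delta>0$.*

*i) For each $\omega_0\ne0$, there are $u\in\mathcal U(\omega_0)$ and $y\in C^\infty(\overline\Omega)$ with $\|S-u-B_{\omega_0}y\|_*\le\delta$.*

*ii) For each $x$, there is $y\in C^\infty(\overline\Omega)$ with $\|S-(1+B_x)y\|_*\le\delta$.*

The second lemma adapts $u$ to all nearby directions.

**Lemma 2.** *Let $|\omega_0|=1$, $u\in\mathcal U(\omega_0)$ and $\delta>0$. There is $\tau>0$ and, for each large $n$, a space $V_n$ of dimension at most $Cn^{\min(p-1,2)}$ with the following property. For every $\omega=\omega_0+t$ with $t\perp\omega_0$ and $|t|<\tau$, some $u_n(\omega)\in V_n$ satisfies*
$$\|u_n(\omega)-u\|_*\le\delta,\qquad\|B_\omega u_n(\omega)\|_*\le Ce^{-cn}.$$

*Proof.* Write $\psi=\psi_{\omega_0}$. By linearity, we may assume $\nabla u=\mathbf 1_{\mathcal A}g(\psi)\nabla\psi$. Then $u=G(\psi)$ on $\mathcal A$, where $G'=g$ on $\mathbb R$. Let $\chi=\mathbf 1_{\mathcal A}\chi_0(\psi)$, where $\chi_0\in C_c^\infty(\psi(\mathcal A))$ equals one near $\operatorname{supp}g$.

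Let $G_n$ be the $n$-th Bernstein polynomial of $G$ on an interval containing the values of all the $\psi_\omega$. Then $G_n\to G$ in $C^1$. Moreover, $G_n$ is a binomial average of $G$. Hoeffding's inequality thus gives $|G_n-G|\le Ce^{-cn}$ at any fixed positive distance from $\operatorname{supp}g$. Put
$$u_n(\omega)=(1-\chi)u+\chi\,G_n(\psi_\omega).$$
The difference $u_n(\omega)-u=\chi\,(G_n(\psi_\omega)-G(\psi))$ is small in $C^1$ when $\tau$ is small and $n$ is large. Since $(1-\chi)\nabla u=0$,
$$b_\omega\cdot\nabla u_n(\omega)=\big(G_n(\psi_\omega)-u\big)\,b_\omega\cdot\nabla\chi .$$
For small $\tau$, on $\operatorname{supp}\nabla\chi$ the value $\psi_\omega$ stays away from $\operatorname{supp}g$, and $G(\psi_\omega)=u$. The right-hand side is therefore $O(e^{-cn})$.

As $u_n(\omega)$ is a polynomial of degree $n$ in $t$, these functions span at most $\binom{n+p-1}{p-1}$ dimensions. This settles $p\le3$.

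For larger $p$, note that $G_n$ is uniformly bounded on a real interval, hence bounded by $C^n$ on any fixed complex disc. So $G_n(\psi_\omega)$ is holomorphic and bounded by $C^n$ on a fixed complex neighbourhood of $\overline\Omega$. Its Chebyshev coefficients of order $(j,l)$ are $O(C^ne^{-c(j+l)})$. Truncating at degree $C'n$ in each space variable, with $C'$ large, changes it by at most $e^{-n}$ in $C^1$. After this replacement both estimates persist, and the functions span $O(n^2)$ dimensions. $\square$

### 4.2. The Proposed Space

> **Algorithm 1.** Reduced space for $|x|\le R$, with tolerance parameter $\delta$.
>
> **1-** For each unit vector $\omega_0$, take $u,y$ from Lemma 1 i) and $\tau$ from Lemma 2. Decrease $\tau$ and choose $r_0$ so that $\|B_ty\|_*\le\delta$ for $|t|<\tau$ and $\|y\|_*\le\delta r_0$.
>
> **2-** Select finitely many cones $\{r(\omega_0+t):r\ge r_0,\ t\perp\omega_0,\ |t|<\tau\}$ which cover the complement of a ball.
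>
> **3-** By Lemma 1 ii) and compactness, select finitely many smooth functions such that, at each point of this ball, one of them has residual at most $2\delta$ in $\|\cdot\|_*$.
>
> **4-** Set $n=\lceil C\log R\rceil$ with $C$ large. Return the span of these functions and, for each selected cone, of $y$ and $V_n$.

Only step 4 depends on $R$. For $x=r\omega$ in a selected cone, the approximation is $v=u_n(\omega)+y/r$. Its residual is
$$S-(1+B_x)v=(S-u-B_{\omega_0}y)+(u-u_n(\omega))-\frac yr-B_ty-rB_\omega u_n(\omega).$$
Consequently,
$$\|S-(1+B_x)v\|_*\le4\delta+Cre^{-cn}. \tag{4.1}$$

## 5. Asymptotic Analysis

### 5.1. Assumptions

The upper bound needs no further hypothesis. The lower bounds use one of the following.

**Assumption A (reconnection).** There are points $z,z'\in\Omega$ and winds $\omega_0,\omega_1$ such that $z$ and $z'$ lie on distinct components of one regular level set of $\psi_{\omega_0}$, and on one trajectory of $b_{\omega_1}$.

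**Assumption B.** We have $p\ge4$, and the vectors $\nabla\psi_i(z)$ span $\mathbb R^2$ at each $z\in\Omega$.

The spanning condition says that the Gaussian wind has a nondegenerate covariance at each interior point.

**Assumption C.** The span of the modes contains $w$, $w^3$ and $\psi_*$, where
$$w=\sin z_1\sin z_2,\qquad\psi_*=(1+\cos^2z_1)\,w .$$

This holds whenever the modes include $\sin jz_1\sin lz_2$ for $j,l\in\{1,3\}$.

We say that a property holds for *generic* sources if it holds outside a closed hyperplane of $L^2(\Omega)$.

### 5.2. Previous Results

For one fixed wind, the role of first integrals at large strength is classical [11, 12, 13]. In our notation, the spectral theorem gives
$$f(r\omega_0)\to f_\infty:=\Pi_{\omega_0}S\quad\text{in }H\text{ as }r\to\infty, \tag{5.1}$$
where $\Pi_{\omega_0}$ is the orthogonal projector on $\ker B_{\omega_0}$. The limit is constant on each closed streamline, but can differ between two streamlines of the same level.

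### 5.3. Main Result

**Theorem 1.**

*i) The set $\{f(x):x\in\mathbb R^p\}$ is relatively compact in $H$.*

*ii) For every source, every $\varepsilon>0$ and all $R\ge2$,*
$$d(R,\varepsilon)\le C(\log R)^{\min(p-1,\,2)} .$$
*If every regular level set of every $\psi_x$ is connected, then $d(\infty,\varepsilon)<\infty$. Both claims also hold with the residual measured in $\|\cdot\|_*$.*

*iii) Under Assumption A or Assumption B, for generic sources there is $\varepsilon_0>0$ such that, for large $R$,*
$$d(R,\varepsilon_0)\ge c\log R .$$
*In particular, $\sup_x\epsilon_V(x)>\varepsilon_0$ for every finite-dimensional $V$.*

*iv) Under Assumption C, for generic sources there is $\varepsilon_0>0$ such that, for large $R$,*
$$d(R,\varepsilon_0)\ge c\left(\frac{\log R}{\log\log R}\right)^2 .$$

By i) and iii), the dimension needed to approximate stays bounded while the dimension needed to certify does not. The proofs of iii) and iv) only use $\|f-f_V\|\le\varepsilon_0$. These lower bounds therefore apply also to the true error of the least-squares model.

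### 5.4. Proof of Theorem 1

#### 5.4.1. First Statement: Compactness

Fix $x$ in a cone of Algorithm 1 and let $n\to\infty$ in (4.1). Since $\|v-u\|_*\le2\delta$, we obtain $\|f(x)-u\|\le C\delta$ on the whole cone, with $C$ independent of $\delta$. The map $f$ is continuous on the remaining ball, so its range is totally bounded. $\square$

Together with (5.1), the same estimate gives
$$f(r\omega)\to\Pi_{\omega_0}S\quad\text{as }r\to\infty\text{ and }\omega\to\omega_0\ne0\text{ jointly}. \tag{5.2}$$

#### 5.4.2. Second Statement: Upper Bound

In each cone we have $r\le|x|\le R$. With $n$ as in step 4, the right-hand side of (4.1) is at most $5\delta$. Take $\delta$ to be a small multiple of $\varepsilon$. Lemma 2 gives the dimension.

Suppose now that all regular level sets are connected. Each $u\in\mathcal U(\omega_0)$ then equals $G(\psi_{\omega_0})$ on all of $\Omega$, for some smooth $G$. Fix a polynomial $P$ close to $G$ in $C^1$, and use $P(\psi_\omega)$ in place of $u_n(\omega)$. These functions are exact first integrals, so the last term of (4.1) vanishes for all $r$. They span a finite-dimensional space. $\square$

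#### 5.4.3. Third Statement: Reconnection

A *box* for a wind $\omega_0$ is an open set $\mathcal O\Subset\Omega$ with a smooth function $\theta$, such that $(\psi_{\omega_0},\theta)$ are coordinates near $\overline{\mathcal O}$ and map $\mathcal O$ onto a rectangle $I\times J$. By the flow-box theorem, every compact simple arc of a nonconstant trajectory in $\Omega$ lies in a box.

For $\omega$ near $\omega_0$, the functions $(h,\theta)=(\psi_\omega,\theta)$ are still coordinates, with uniform bounds, and their range contains a fixed neighbourhood of $\overline{I\times J}$. In these coordinates, the *profile* of $v\in H$ is
$$F(h)=\frac1{|J|}\int_Jv(h,\theta)\,d\theta .$$

**Lemma 3.** *For $\omega$ near $\omega_0$,*
$$\|F\|_{C^{1/2}(\overline I)}\le C\|v\|,\qquad\|v-F\|^2_{L^2(I\times J)}\le C\|v\|\,\|B_\omega v\| . \tag{5.3}$$
*Moreover, if $z\in\mathcal O$ and $\|v-f(r\omega)\|\le\varepsilon$, then*
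$$|F(h)-f_\infty(z)|\le C\varepsilon+o(1) \tag{5.4}$$
*as $r\to\infty$, $\omega\to\omega_0$ and $h\to\psi_{\omega_0}(z)$, uniformly in $v$ and $\varepsilon$.*

*Proof.* The first bound follows from $H^1(I)\subset C^{1/2}(\overline I)$. Let $\chi(h)\ge0$ be a cutoff equal to one on $I$, with slightly larger support. The function
$$\varphi=\chi(h)\int_{\inf J}^\theta(v-F)\,d\theta'$$
vanishes at both ends of $J$. It therefore extends by zero to an element of $H$, with $\|\varphi\|\le C\|v\|$. The second bound follows from
$$|\langle B_\omega v,\varphi\rangle|=\Big|\iint\varphi\,\partial_\theta v\,dh\,d\theta\Big|=\iint\chi\,(v-F)^2\,dh\,d\theta .$$

By (5.2) and (5.3), the profiles of $v$ and $f_\infty$ differ by at most $C\varepsilon+o(1)$. Near $\overline{\mathcal O}$, the first integral $f_\infty$ is a continuous function of $\psi_{\omega_0}$. Its profile at $h$ thus tends to $f_\infty(z)$. $\square$

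**Lemma 4.** *Let $z,z'$ lie on distinct components of a regular level set of $\psi_{\omega_0}$. Then $\Gamma:=|f_\infty(z)-f_\infty(z')|$ is positive for generic sources.*

*Proof.* By (5.3), the functional $v\mapsto(\Pi_{\omega_0}v)(z)-(\Pi_{\omega_0}v)(z')$ is continuous on $H$. It is nonzero on a bump function of $\psi_{\omega_0}$ supported in the annulus of $z$. Finally, the map $s\mapsto S$ is continuous with dense range. $\square$

Appendix B shows that Assumption B implies Assumption A. So assume A, and let $\Gamma>0$. Put $\omega_t=(1-t)\omega_0+t\omega_1$. Both end winds give $z$ and $z'$ the same level, hence
$$\psi_{\omega_t}(z)=\psi_{\omega_t}(z')\quad\text{for all }t\in[0,1]. \tag{5.5}$$

Let $V$ have dimension $d$, with $\|f-f_V\|\le\varepsilon_0$ on $|x|\le R$. Set $r=R/\max(|\omega_0|,|\omega_1|)$. Let $q(t)$ be the difference between the means of $f_V(r\omega_t)$ over the discs of radius $r^{-1/3}$ centred at $z$ and $z'$.

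In a box, (2.2) and (5.3) show that such a mean differs from the profile at the level of the centre by at most
$$C(r^{-1/3})^{1/2}+Cr^{1/3}r^{-1/2}\le Cr^{-1/6}.$$
Choose $\tau$ and $\varepsilon_0$ small, independently of $V$. For large $r$, we then have two estimates.

- On $T_1=[1-\tau,1]$, use one box for $\omega_1$ containing both points. By (5.5), $|q|\le Cr^{-1/6}$.
- On $T_0=[0,\tau]$, use a box for $\omega_0$ around each point. By (5.4), $|q|\ge\Gamma/2$.

By (2.3), $q=P/D$ for polynomials in $t$ of degree at most $2d$, with $D>0$. The maximum modulus of such a polynomial on $[0,1]$ is at most $K=(4/\tau)^{2d}$ times its maximum modulus on any subinterval of length $\tau$ [16]. Therefore
$$\frac\Gamma2\max_{T_0}D\le\max_{T_0}|P|\le K\max_{T_1}|P|\le CKr^{-1/6}\max_{T_1}D\le CK^2r^{-1/6}\max_{T_0}D .$$
This yields $(4/\tau)^{4d}\ge c\,r^{1/6}$, and hence $d\ge c\log R$. $\square$

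#### 5.4.4. Fourth Statement: Optimality of the Exponent

We show that many Taylor coefficients of the reduced solution with respect to the wind are linearly independent.

Write $\psi_*=(2\sin z_1-\sin^3z_1)\sin z_2$, and let $\sigma(z)=(\pi-z_1,z_2)$. The first factor has two symmetric maxima, separated by a local minimum equal to $1$. Hence each level set of $\psi_*$ with level in $(0,1)$ is one closed curve, invariant under $\sigma$. Each regular level set with level above $1$ consists of two curves, exchanged by $\sigma$.

Since $\psi_*/w=1+\cos^2z_1$, the functions $(\psi_*,w)$ are coordinates on $(0,\pi/2)^2$. Take there a box $\mathcal O$ with $\theta=w$ and $1\in I$. Fix levels $h_0<h_1<1<h_2<h_3$ in $I$, and set $I_0=[h_0,h_3]$. Fix $z\in\mathcal O$ at level $h_2$. By Lemma 4 with $z'=\sigma z$, we have $\Gamma>0$ for generic sources.

For $t$ in a small closed square $T\subset\mathbb R^2$ centred at $0$, define $\omega(t)$ by
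$$\psi_{\omega(t)}=\psi_*+t_1w+t_2w^3 .$$
Let $r=R/\max_T|\omega|$ and $k=\lfloor c_1\log r/\log\log r\rfloor$, with $c_1$ small. Suppose, for a contradiction, that $\|f-f_V\|\le\varepsilon_0$ on $|x|\le R$ and that $d=\dim V\le k^2/2$. Below, $L$ denotes any factor of the form $k^{Ck}$, with $C$ independent of $c_1$.

*Step 1: a polynomial family.* Put $v(t)=f_V(r\omega(t))$. Choose $t^0$ maximizing the denominator $D$ of (2.3) on $T$, and normalize $D(t^0)=1$. Then
$$U(t)=D(t)\,\big(v(t)-v(t)\circ\sigma\big)$$
is a polynomial of degree at most $2d$, with values in a space of dimension at most $d$.

The reflection $\sigma$ is an isometry of $H$ and anticommutes with $B_{\omega(t)}$. By (2.2), $\|U\|\le C$ and $\|B_{\omega(t)}U\|\le C/r$ on $T$. Markov's inequality states that a partial derivative multiplies the supremum on $T$ of a polynomial of degree $n$ by at most $Cn^2$ [16]. It extends to $H$-valued polynomials by duality. The Taylor coefficients at $t^0$ of order $|\beta|\le2k$ thus satisfy
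$$\|U_\beta\|\le L,\qquad\|(B_{\omega(\cdot)}U)_\beta\|\le L/r. \tag{5.6}$$

*Step 2: the profile.* From now on, use the coordinates $(h,\theta)=(\psi_{\omega(t^0)},w)$. Let $F$ be the profile of $U_0=U(t^0)$. Apply (5.4) in $\mathcal O$ and in $\sigma\mathcal O$. For $T$ and $\varepsilon_0$ small and $r$ large, it gives $|F(h_2)|\ge\Gamma/2$.

The streamlines of $\psi_*$ with levels near $[h_0,h_1]$ form an annulus. Cut it in the upper half of $\Omega$. The result is a single box containing the parts of $\overline{\mathcal O}$ and $\sigma\overline{\mathcal O}$ at those levels. Apply (5.3) to $v(t^0)$ in this box. Since $\psi_{\omega(t^0)}$ is invariant under $\sigma$, we find that $F=O(r^{-1/2})$ in $L^2$ on a fixed neighbourhood of $[h_0,h_1]$.

Let $\varrho$ be the standard mollifier, with small fixed support. It satisfies $|\varrho^{(j)}|\le C^{j+1}j!^2$. Since $F$ is uniformly Hölder continuous, $\Phi=\varrho*F$ satisfies
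$$|\Phi(h_2)|\ge\frac\Gamma4,\qquad\sup_{I_0}|\Phi^{(j)}|\le C^{j+1}j!^2,\qquad\sup_{[h_0,h_1]}|\Phi^{(j)}|\le C^{j+1}j!^2\,r^{-1/2}. \tag{5.7}$$
Such a function is far from solving any constant-coefficient differential equation of low order.

**Lemma 5.** *Under (5.7), for large $n$ and every polynomial $Q$ of degree at most $n$ whose coefficients have $\ell^1$ norm one,*
$$\|Q(\partial_h)\Phi\|_{L^2(I_0)}+r^{-1/2}\ge n^{-Cn}.$$

The proof is in Appendix C. The coefficients of a monic polynomial have $\ell^1$ norm at least one. For small $c_1$, we deduce
$$\|Q(\partial_h)\Phi\|_{L^2(I_0)}\ge1/L\quad\text{for every monic }Q\text{ of degree at most }2k. \tag{5.8}$$

*Step 3: the shape of the coefficients.* Let $\xi=t-t^0$ and $g=\xi_1\theta+\xi_2\theta^3$, so that $\psi_{\omega(t)}=h+g$. Then
$$d\psi_{\omega(t)}\wedge dU=\big(\partial_\theta U-g_\theta\,\partial_hU\big)\,dh\wedge d\theta .$$
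The operator on the right commutes with convolution in $h$. Put $\tilde U=\varrho*U$, and define the formal power series in $\xi$
$$W=e^{-g\partial_h}\tilde U,\qquad\text{so that}\qquad\partial_\theta W=e^{-g\partial_h}(\partial_\theta-g_\theta\partial_h)\tilde U .$$

Test the second bound of (5.6) against $\varrho^{(j)}(h-\cdot)\,\theta^l\varphi(\theta)$, with $\varphi\in H_0^1(J)$, $j\le4k$ and $l\le6k$. For $h\in I_0$ and $j,|\beta|\le2k$, this gives
$$\|\partial_\theta\partial_h^jW_\beta(h,\cdot)\|_{H^{-1}(J)}\le L/r .$$
Let $\Phi_\beta(h)$ be the mean of $W_\beta(h,\cdot)$ over $J$, so that $\Phi_0=\Phi$. A function of mean zero on $J$ is controlled in $L^2$ by its derivative in $H^{-1}$. Hence $\partial_h^j(W_\beta-\Phi_\beta)$ has norm at most $L/r$ in $L^2(I_0\times J)$.

Now expand $\tilde U=e^{g\partial_h}W$. In $L^2(I_0\times J)$, the coefficient $\tilde U_\beta$ lies within $L/r$ of
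$$Y_\beta(h,\theta)=\sum_{\gamma\le\beta}\frac{\theta^{\gamma_1+3\gamma_2}}{\gamma!}\,\Phi_{\beta-\gamma}^{(|\gamma|)}(h).$$

*Step 4: a volume.* Let $\beta$ range over $\{0,\dots,k-1\}^2$, and put $M=k^2$. Let $\mathrm{Vol}$ be the $M$-dimensional volume spanned by the $Y_\beta$ in $L^2(I_0\times J)$.

The $\tilde U_\beta$ have norm at most $L$ and span at most $M/2$ dimensions. So the map with columns $Y_\beta$ has all its singular values at most $L$, and at least half of them at most $L/r$. Hence
$$\mathrm{Vol}\le L^Mr^{-M/2}.$$

For a lower bound, order the indices lexicographically by $(l,j)=(\beta_1+3\beta_2,\ \beta_1+\beta_2)$. This pair determines $\beta$. The function $Y_\beta$ is a polynomial in $\theta$ of degree at most $l$, whose coefficient of $\theta^l$ is $\Phi^{(j)}/\beta!$. Subtract from it any combination of its predecessors. The result has degree at most $l$, and its coefficient of $\theta^l$ is $Q(\partial_h)\Phi/\beta!$ with $Q$ monic of degree $j$.

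A monic polynomial of degree $l$ has norm at least $c^{l+1}$ in $L^2(J)$, the minimizer being a rescaled Legendre polynomial. By (5.8), each $Y_\beta$ is thus at distance at least $1/L$ from the span of its predecessors. Hence $\mathrm{Vol}\ge L^{-M}$.

The two bounds give $r\le k^{Ck}\le r^{Cc_1}$, which is false for small $c_1$. Therefore $d>k^2/2$. $\square$

## 6. Application: Pollution Alerts

### 6.1. Sources and Fourier Winds

The sources of [1] are Gaussian bumps $s_\xi(z)=\exp(-|z-\xi|^2/\kappa_2^2)$, with a random position $\xi\in\mathbb R^2$. For $0\neq\lambda\in L^2(\Omega)$, the function $\xi\mapsto\int\lambda s_\xi$ is analytic and has a nonzero Fourier transform. The lower bounds thus hold for almost every position.

Conversely, these sources form a relatively compact subset of $L^2(\Omega)$. Adding the spaces built for a finite net, the upper bound holds with one space for all positions.

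Let $e_{jl}=\sin jz_1\sin lz_2$. For generic sources and small $\varepsilon$, Theorem 1 gives the following orders.

| Modes | Certified dimension |
|---|---|
| $e_{11},e_{21},e_{12}$ | bounded, even for $R=\infty$ |
| these three and any further modes | between $c\log R$ and $C\log^2R$ |
| $e_{11},e_{31}$ | of exact order $\log R$ |
| any family containing $e_{11},e_{13},e_{31},e_{33}$ | $(\log R)^{2-o(1)}$ |

For the first row, use the coordinates $c_i=\cos z_i$. Then $\psi_x=\ell(c)\sqrt{(1-c_1^2)(1-c_2^2)}$ with $\ell$ affine. The function $\log|\psi_x|$ is strictly concave on each side of $\{\ell=0\}$, so regular level sets are connected.

For the second row, the ratios $e_{21}/e_{11}$ and $e_{12}/e_{11}$ are coordinates on $\Omega$, so Assumption B holds. These two rows show that the threshold $p\ge4$ is optimal.

For the third row, $\psi_*=(5e_{11}+e_{31})/4$. The points $z,\sigma z$ of Section 5.4.4 lie on one streamline of $e_{11}$, so Assumption A holds. Since Assumption C needs only three modes, the exponent $\min(p-1,2)$ is optimal for every $p$.

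### 6.2. Consequences for the CE Method

Let $x_1,\dots,x_m$ be drawn independently from a nondegenerate Gaussian proposal, and put $\alpha_V=\max_i\epsilon_V(x_i)$. Up to a constant factor, this is the margin used in [1], written in the energy norm.

**Infinite samples.** As $m\to\infty$, $\alpha_V$ tends almost surely to $\sup_x\epsilon_V(x)$. In the setting of statement iii), this limit exceeds $\varepsilon_0$ for every reduced space. Enriching the hierarchy cannot remove the margin. This does not contradict the convergence theorem of [1], whose hierarchy ends with the high-fidelity model.

**Finite samples.** Suppose the proposal has mean of norm at most $a$ and covariance at most $a^2\,\mathrm{Id}$. By Gaussian concentration, with probability at least $1-\delta$ all samples lie in the ball of radius
$$R=a\big(1+\sqrt p+\sqrt{2\log(m/\delta)}\big).$$
For fixed $a,\delta,\varepsilon$, one space of dimension $O((\log\log m)^2)$ therefore gives $\alpha_V\le\varepsilon$ with this probability, for each such proposal. By (2.4), a space of the same order of dimension certifies the score $\|f\|_\infty$ to within $\varepsilon$.

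**Rare events.** Apply the same tail bound to the input law, with $1/p_A$ in place of $m$. A space of dimension $O((\log\log(1/p_A))^2)$ then certifies, to tolerance $\varepsilon$, all but a fraction $\delta$ of any event of probability $p_A$.

**Remark 2.** The obstruction persists when residuals are computed in a finite element space of mesh size $\ell$. Assume that its orthogonal projector $\Pi$ satisfies the usual estimate $\|\zeta-\Pi\zeta\|_{L^2}\le C\ell\|\zeta\|$. For a finite element function $v$,
$$\langle S-(1+B_x)v,\ \zeta-\Pi\zeta\rangle=\int(s-b_x\cdot\nabla v)(\zeta-\Pi\zeta).$$
A discrete residual at most $\varepsilon_0/2$ implies $\|v\|\le C$, and hence a true residual at most $\varepsilon_0$ for $|x|\le c/\ell$. A subspace certified for all winds at tolerance $\varepsilon_0/2$ thus obeys the lower bounds with $R=c/\ell$.

## 7. Conclusion

Whether one reduced model can be certified for all incompressible winds depends on the topology of their streamlines. It can if their regular level sets are connected. For generic sources it cannot if streamlines reconnect, which always happens with four nondegenerate modes. The cost is nevertheless at most the squared logarithm of the Péclet number, and this exponent is attained.

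Several points are left open. A factor $(\log\log R)^2$ separates the two bounds under Assumption C. The constants come from compactness arguments, so their dependence on $\varepsilon$ and $p$ is not quantified. Our spaces are not spanned by snapshots. Finally, winds crossing the boundary, such as the constant component used in [1], are not covered.

## Appendix A. Proof of Lemma 1

The space $W^{1,4/3}$ is reflexive. By the Hahn-Banach theorem, it suffices in each case to show that any $\zeta\in W^{1,4/3}$ annihilated by all the proposed approximants is zero.

**i)** Write $\psi=\psi_{\omega_0}$. Since $\int(b_{\omega_0}\cdot\nabla y)\zeta=0$ for all smooth $y$, we have $b_{\omega_0}\cdot\nabla\zeta=0$. On each annulus $\mathcal A$, therefore, $\zeta=Z_{\mathcal A}(\psi)$ with $Z_{\mathcal A}\in W^{1,4/3}_{\rm loc}$.

We also have $\langle u,\zeta\rangle=0$ for all $u\in\mathcal U(\omega_0)$. By mollification, this remains true when the functions $g$ of Section 2.3 are only bounded, measurable and compactly supported. On each annulus, take
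$$g=Z_{\mathcal A}'\,\mathbf 1_{\{|Z_{\mathcal A}'|\le l\}\cap I_l},$$
where the compact intervals $I_l$ exhaust $\psi(\mathcal A)$. Summing over the annuli gives $u_l$ with $\nabla u_l=\mathbf 1_{E_l}\nabla\zeta$, where the sets $E_l$ increase to almost all of $\Omega$.

Choose the additive constant so that $\int u_l=\int\zeta$. Then $u_l\to\zeta$ in $W^{1,4/3}$, hence in $L^2$. Finally,
$$0=\langle u_l,\zeta\rangle=\kappa\int_{E_l}|\nabla\zeta|^2+a_0\int u_l\zeta\ \ge\ a_0\int u_l\zeta\ \longrightarrow\ a_0\int\zeta^2 .$$

**ii)** Here $\langle y,\zeta\rangle=\int(b_x\cdot\nabla\zeta)\,y$ for all smooth $y$. Since $H\subset L^4$, the right-hand side equals $\langle y,\zeta'\rangle$ for some $\zeta'\in H$. Taking $y=\cos jz_1\cos lz_2$ shows that $\zeta$ and $\zeta'$ have the same cosine coefficients. So $\zeta\in H$ and $(1-B_x)\zeta=0$, which gives $\zeta=0$. $\square$

## Appendix B. Four Modes Force Reconnection

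We show that Assumption B implies Assumption A. The first step is modelled on the Chern-Lashof theorem, by which a tightly immersed sphere lies in a three-dimensional affine space [17].

**Some stream function has a nondegenerate saddle.** The map $(z,x)\mapsto\nabla\psi_x(z)$ is a submersion. By Sard's theorem, some $\varphi_0\neq0$ in the span of the modes has only nondegenerate critical points in $\Omega$. Near an interior extremum of $\varphi_0$, take two members $\xi_1,\xi_2$ of the span as coordinates. In these coordinates, the Hessian $\varphi_0''$ is definite on a small disc.

Suppose that no member of the span has a nondegenerate saddle. Then no member has a Hessian of negative determinant in the disc, since subtracting a combination of $\xi_1,\xi_2$ makes any given point critical.

Let $\varphi$ be any member. If $\varphi''$ were not proportional to $\varphi_0''$ at some point, then $\varphi''-\lambda\varphi_0''$ would have negative determinant there for some $\lambda$. Hence $\varphi''=\lambda(\xi)\varphi_0''$ on the disc. The symmetry of third derivatives gives $\varphi_0''\,(\partial_2\lambda,-\partial_1\lambda)^\top=0$, so $\lambda$ is constant.

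Thus $\varphi$ is a combination of $\varphi_0,\xi_1,\xi_2$ and $1$. By analyticity this holds on $\overline\Omega$, and the boundary values remove the constant. So $p\le3$, a contradiction.

**A saddle gives reconnection.** In Morse coordinates near the saddle, write $\psi_{\omega_0}=h_*+y_1^2-y_2^2$. For small $\delta$, the levels $h_*\pm\delta^2$ are regular. Consider the pairs of points $(\pm\delta,0)$ and $(0,\pm\delta)$.

Suppose the first pair lies on one streamline. An arc of this streamline and the segment joining the pair form a Jordan curve in $\{\psi_{\omega_0}\ge h_*\}$. The segment joining the second pair crosses this curve exactly once, transversally. The curve therefore separates the second pair, which cannot lie on one streamline of level $h_*-\delta^2$. So one of the two pairs, say $z,z'$, lies on distinct streamlines.

Take two members of the span as coordinates on a convex neighbourhood of the saddle. For small $\delta$, the straight segment from $z$ to $z'$ is a level line of a nonzero combination $\psi_{\omega_1}$ of these coordinates. It is therefore an arc of a trajectory of $b_{\omega_1}$. $\square$

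## Appendix C. Proof of Lemma 5

The lemma is an inequality of Turán type [18], and we prove it directly. Translate so that $h_2=0$, and let $a=h_3/2$. Denote the left-hand side of the lemma by $\mathcal N$.

Take a cutoff $\chi$ supported in $I_0$, equal to one on $[h_1,a]$, with $|\chi^{(j)}|\le C^{j+1}j!^2$. Put $\varphi=\chi\Phi$ and $\hat\varphi(\lambda)=\int e^{-\lambda h}\varphi(h)\,dh$.

The function $Q(\partial_h)\varphi-\chi\,Q(\partial_h)\Phi$ vanishes on $[h_1,a]$. By Leibniz's rule and (5.7), it is bounded by $n^{Cn}r^{-1/2}$ to the left of this interval and by $n^{Cn}$ to the right. For $\operatorname{Re}\lambda=\Lambda>0$, it follows that
$$|Q(\lambda)\hat\varphi(\lambda)|\le n^{C_0n}\big(e^{|h_0|\Lambda}\mathcal N+e^{-a\Lambda}\big). \tag{C.1}$$

Let $\Lambda_0=(C_0+5)\,a^{-1}n\log n$. Choose $\Lambda\in[\Lambda_0,\Lambda_0+2n+1]$ at distance at least one from the real parts of the roots $\lambda_j$ of $Q$. On the line $\operatorname{Re}\lambda=\Lambda$, we have
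$$1+|\lambda_j|\le(2+|\lambda|)\,|\lambda-\lambda_j| .$$
The $\ell^1$ norm of the coefficients of $Q$ is at most $\prod_j(1+|\lambda_j|)$ times the modulus of the leading one. Hence $|Q(\lambda)|\ge(2+|\lambda|)^{-n}$ on this line.

Next, Parseval's identity gives
$$\frac1{2\pi}\int\hat\varphi(\Lambda+i\xi)\,e^{-\xi^2/(4\Lambda^2)}\,d\xi=\frac\Lambda{\sqrt\pi}\int\varphi(h)\,e^{-\Lambda h-\Lambda^2h^2}\,dh=e^{1/4}\Phi(0)+O(1/\Lambda).$$
Since $|\hat\varphi|\le Ce^{|h_0|\Lambda}$ on the line, the range $|\xi|>\Lambda^2$ contributes $o(1)$. As $|\Phi(0)|\ge\Gamma/4$, some $|\xi|\le\Lambda^2$ satisfies $|\hat\varphi(\Lambda+i\xi)|\ge c\Lambda^{-2}$.

At this point, the left-hand side of (C.1) is at least $n^{-4n}$ for large $n$. Since $n^{C_0n}e^{-a\Lambda}\le n^{-5n}$, we conclude that $\mathcal N\ge n^{-Cn}$. $\square$

## Appendix D. A Bound on the Score

We prove (2.4) by Stampacchia's truncation method. Let $e=f(x)-v$ and $K=\|(1+B_x)e\|_*$. For $\lambda\ge0$, put $e_\lambda=(e-\lambda)_+$, and let $m(\lambda)$ be the area of $\{e>\lambda\}$.

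The wind drops out, because $\langle B_xe,e_\lambda\rangle=\langle B_xe_\lambda,e_\lambda\rangle=0$. Hölder's inequality then gives
$$\|e_\lambda\|^2\le\langle e,e_\lambda\rangle\le K\|e_\lambda\|_{W^{1,4/3}}\le CK\,m(\lambda)^{1/4}\|e_\lambda\| .$$
As $H\subset L^8$, we obtain $m(\lambda')\le(CK)^8(\lambda'-\lambda)^{-8}m(\lambda)^2$ for $\lambda'>\lambda$. A nonnegative nonincreasing function with this property vanishes at $4CK\,m(0)^{1/8}$ [19, Chapter II, Lemma B.1]. The same argument applies to $-e$. $\square$
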